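# Nearly Exact Step-Size Conditions for Proximal Descent–Ascent in Weakly Convex Min-max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tapia-Riera, Castera and Papadakis proved that proximal descent alternated with regularized gradient ascent (PD-RGA) finds $\varepsilon$-stationary points of $\rho$-weakly convex, $\mu$-strongly concave problems in $\mathcal O(\varepsilon^{-2})$ iterations. Their theorem requires a step-size ratio $\eta_x/\eta_y\lesssim\mu^2/L^2$, where $L$ is the cross Lipschitz constant. We show that the ratio can go up to $\mu/\rho$, apart from an exponentially small margin, as soon as $\eta_x\eta_yL^2$ is below a universal constant. The coupling may be nonlinear in both variables and nonsmooth in $x$. When $\chi=L^2/(\rho\mu)\ge1$, counterexamples show that the threshold $\mu/\rho$ cannot be raised and that a bound on $\eta_x\eta_yL^2$ is needed. The best inverse step-size $1/\eta_x$ then drops from order $\rho\kappa_y\chi$ to order $\rho(\kappa_y+\sqrt\chi)$, where $\kappa_y$ is the condition number in $y$. We obtain a matching iteration complexity for the unmodified algorithm.

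## 1 Introduction

Single-loop descent–ascent methods are cheap per iteration, but their guarantees for nonconvex problems usually require a very small descent step. We ask how large this step can be for the problem

$$\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x):=\max_{y\in\mathbb R^n}F(x,y),\qquad F(x,y):=\Phi(x,y)-h(y).\tag{1.1}$$

Here $\mathcal X\subset\mathbb R^d$ is closed and convex, and $h$ is a convex regularizer. The coupling $\Phi$ is $\rho$-weakly convex in $x$, and it is $\mu$-strongly concave and $L_{yy}$-smooth in $y$. Its gradient $\nabla_y\Phi$ is $L$-Lipschitz in $x$. The algorithm is **PD-RGA** [1]:

$$\begin{cases}x_{k+1}=\operatorname{argmin}_{x\in\mathcal X}\big\{\Phi(x,y_k)+\frac1{2\eta_x}\|x-x_k\|^2\big\},\\ y_{k+1}=\operatorname{prox}_{\eta_yh}\big(y_k+\eta_y\nabla_y\Phi(x_{k+1},y_k)\big).\end{cases}$$

As in [1], we always take $\eta_y\le1/L_{yy}$ and $\rho\eta_x<1$. We write $\kappa_y=L_{yy}/\mu$ and

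$$r=\rho\eta_x,\qquad m=\mu\eta_y,\qquad \ell=L\sqrt{\eta_x\eta_y}.$$

**Definition 1.** A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\varphi(x))\le\varepsilon$. A pair $(\eta_x,\eta_y)$ is *admissible* for the constants $(\rho,\mu,L,L_{yy})$ if PD-RGA reaches an $\varepsilon$-stationary point for every $\varepsilon>0$, from every initial point, on every problem satisfying Assumption 1 below with these constants.

The main theorem on PD-RGA [1, Thm. 4.1] treats smooth couplings with $\mathcal X=\mathbb R^d$. It gives an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations provided that

$$\ell^2<\frac{m^2}{2(\sqrt2+m)}.\tag{1.2}$$

### 1.1 Main contributions

Condition (1.2) forces $\ell<m$. Our main result (Theorem 4.1) removes this link between $\ell$ and $m$. For a universal constant $c_0>0$, the $\mathcal O(\varepsilon^{-2})$ guarantee holds whenever

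$$\ell\le c_0\qquad\text{and}\qquad r\le m-e^{-1/\sqrt m}.$$

Conversely, if $\chi:=L^2/(\rho\mu)\ge1$, every admissible pair satisfies $\ell<2$ and $r\le m$.

In this regime, the largest admissible $\eta_x$ has order $1/\mathcal K$ with $\mathcal K=\rho(\kappa_y+\sqrt\chi)$, whereas (1.2) allows order $1/(\rho\kappa_y\chi)$. With the best admissible steps, PD-RGA needs $\Theta(\mathcal K\Delta\varepsilon^{-2})$ iterations to bring the gradient of the Moreau envelope of $\varphi$ below $\varepsilon$, where $\Delta$ measures the initial gap (Corollary 5.2).

We also find the exact boundary of the admissible set in the region $r>m$ (Theorem 3.1 and Proposition 5.1). None of the convergence results needs differentiability in $x$. The constant $c_0$ given by our proof is very small, so the gain in Theorem 4.1 concerns ill-conditioned problems.

### 1.2 Related Work

**Closely related work on PD-RGA.** After [1], the same authors studied the Chambolle–Pock method for couplings $g(x)+\langle Ax,y\rangle$ [2]. Without extrapolation or relaxation, their rule [2, Eq. (6)] is our condition (3.1), after the change of variables in Remark 2.1. Theorem 3.1 thus extends their rule to general couplings. With the best extrapolation and no relaxation, their rule still requires $1/\eta_x>\rho\chi/2$. For convex problems with nonsmooth couplings, a variant of PD-RGA with an extrapolated ascent step is analysed in [3].

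**Related work on other algorithms.** For explicit gradient descent–ascent with joint condition number $\kappa$, the global analyses [1, 4, 5, 6] use a ratio $\eta_y/\eta_x$ of order $\kappa^2$. Order $\kappa$ is necessary and sufficient locally [7]. Order $\kappa^2$ is necessary if strong concavity is weakened to a Polyak–Łojasiewicz condition [8].

Modified algorithms already reach complexities like ours. After rescaling $y$, the deterministic bound for SAPD+ [9, Thm. 1], which uses two loops and extrapolation, has the factor $L_{xx}+\mathcal K$, where $L_{xx}$ is the smoothness constant in $x$. Accelerated schemes reach $\sqrt\kappa$ in the jointly smooth setting [10]. Our optimality statements concern PD-RGA itself.

**Origin of the tools.** For $h=0$, PD-RGA has the form of the symplectic Euler method [11]: both partial gradients are evaluated at the same point. Summing convexity inequalities over all time lags and studying them in frequency goes back to Zames and Falb [12]; see [13] for optimization. We combine this with the idea behind Bernstein's inequality for band-limited functions, using a classical kernel [14]. The averages in Section 4.3 follow Nesterov's estimate sequences [15], and the envelope criterion comes from [16].

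**Organization.** Section 2 collects the assumptions and one-step estimates. Sections 3 and 4 treat small and large step-sizes. Section 5 gives the counterexamples and compares the step-size rules.

## 2 Preliminary

**Notation.** The letters $C,c$ denote positive universal constants that may change from line to line. We set $\varphi=+\infty$ outside $\mathcal X$, and $y^*(x)$ is the maximizer in (1.1).

### 2.1 Assumptions and tools

**Assumption 1.** The set $\mathcal X$ is nonempty, closed and convex, and $\Phi:\mathcal X\times\mathbb R^n\to\mathbb R$ is continuous. Moreover:

1. For all $y\in\mathbb R^n$, the function $\Phi(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$.
2. For all $x\in\mathcal X$, the function $\Phi(x,\cdot)$ is $\mu$-strongly concave with $L_{yy}$-Lipschitz gradient, where $\mu>0$.
3. For all $y\in\mathbb R^n$, the map $\nabla_y\Phi(\cdot,y)$ is $L$-Lipschitz.
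4. The function $h$ is proper, lower semicontinuous and convex, and $\inf\varphi>-\infty$.

**Remark 2.1.** This covers the setting of [1]. There, mixed differences of $\Phi$ are controlled by each of the two cross constants $L_{xy}$ and $L_{yx}$, so one may take $L=\min(L_{xy},L_{yx})$.

That paper also lets $h$ carry the strong convexity. In this case, subtract $\frac\mu2\|y\|^2$ from both $\Phi$ and $h$, replace $L_{yy}$ by $L_{yy}+\mu$, and replace $\eta_y$ by $\eta_y/(1+\mu\eta_y)$. The iterates are unchanged, and the condition $\eta_y\le1/L_{yy}$ is preserved.

The function $\varphi$ is lower semicontinuous and $\rho$-weakly convex. Its subdifferential is $\partial\varphi(x)=\partial(\varphi+\frac\rho2\|\cdot\|^2)(x)-\rho x$, which is $\{\nabla\varphi(x)\}$ in the setting of [1]. For $\lambda\rho<1$, the Moreau envelope

$$\varphi_\lambda(x)=\min_{x'}\Big\{\varphi(x')+\frac1{2\lambda}\|x'-x\|^2\Big\}$$

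is differentiable. If $\hat x$ is the minimizer, then $\nabla\varphi_\lambda(x)=(x-\hat x)/\lambda\in\partial\varphi(\hat x)$ [16]. Hence $\|\nabla\varphi_\lambda(x)\|\le\varepsilon$ implies that $x$ is within $\lambda\varepsilon$ of an $\varepsilon$-stationary point.

### 2.2 Ingredients for the convergence analysis

All lemmas and proofs use the following three conventions, unless stated otherwise.

- We add a constant to $\Phi$ so that $\inf\varphi=0$.
- We use the variables $x/\sqrt{\eta_x}$ and $y/\sqrt{\eta_y}$. Both step-sizes become $1$, the constants $(\rho,\mu,L)$ become $(r,m,\ell)$, and $\Phi(x,\cdot)$ is $1$-smooth. Squared gradients in $x$ are multiplied by $\eta_x$.
- We raise the index of $y$ by one, so the initial point is $(x_0,y_1)$.

With $z_k=(x_k,y_k)$, the algorithm reads, for $k\ge1$,

$$x_k=\operatorname{argmin}_{x\in\mathcal X}\big\{\Phi(x,y_k)+\tfrac12\|x-x_{k-1}\|^2\big\},\qquad y_{k+1}=\operatorname{prox}_h\big(y_k+\nabla_y\Phi(z_k)\big).$$

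Put $u_k=x_k-x_{k-1}$, $v_k=y_k-y_{k-1}$ and $d_k=\|y_{k+1}-y^*(x_k)\|$. For $k\ge2$, put

$$s_k=\nabla_y\Phi(z_{k-1})-v_k\in\partial h(y_k),\qquad w_k=\nabla_y\Phi(z_k)-s_k.$$

Assumption 1 and the optimality of $x_k$ give

$$|\Phi(x,y)-\Phi(x',y)-\Phi(x,y')+\Phi(x',y')|\le\ell\|x-x'\|\|y-y'\|,\tag{2.1}$$

$$\Phi(x,y_k)\ge\Phi(z_k)-\langle u_k,x-x_k\rangle-\tfrac r2\|x-x_k\|^2\qquad(x\in\mathcal X).\tag{2.2}$$

The ascent map $\operatorname{prox}_h(y+\nabla_y\Phi(x,y))$ is $(1-m)$-Lipschitz in $y$ and $\ell$-Lipschitz in $x$, with fixed point $y^*(x)$. Therefore $y^*$ is $\ell/m$-Lipschitz and

$$d_k\le(1-m)\big(d_{k-1}+\tfrac\ell m\|u_k\|\big).\tag{2.3}$$

**Lemma 2.2.** For $k\ge1$ and $x\in\mathcal X$,

$$\operatorname{dist}(0,\partial\varphi(x_k))\le\|u_k\|+\ell\|y_k-y^*(x_k)\|,\tag{2.4}$$

$$\varphi(x)\le\varphi(x_{k-1})+\Phi(x,y_k)-\Phi(x_{k-1},y_k)+\ell d_{k-1}\|x-x_{k-1}\|+\tfrac{\ell^2}{2m}\|x-x_{k-1}\|^2.\tag{2.5}$$

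For $k\ge2$,

$$\|v_{k+1}\|^2\le\langle w_k,v_{k+1}\rangle,\qquad \|w_k-\tfrac12v_k\|\le\tfrac12\|v_k\|+\ell\|u_k\|,\tag{2.6}$$

$$\|y_k-y^*(x_k)\|\le\|w_k\|/m,\qquad F(z_k)\ge-\|w_k\|^2/(2m).\tag{2.7}$$

The proof is in Appendix A.1.

## 3 Convergence analysis for small step-sizes

The first result contains the whole range (1.2), since $2-r>1$.

**Theorem 3.1.** Let Assumption 1 hold, and suppose that $\eta_y\le1/L_{yy}$, $r<1$ and

$$\ell^2(2-m)<m^2(2-r).\tag{3.1}$$

Then $\sum_{k\ge1}\operatorname{dist}(0,\partial\varphi(x_k))^2<\infty$. In particular, PD-RGA reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations.

*Proof.* Let $U_N^2=\sum_{k=1}^N\|u_k\|^2$. Unrolling (2.3) and applying Young's convolution inequality gives

$$\Big(\sum_{k=1}^Nd_{k-1}^2\Big)^{1/2}\le\frac{d_0}{\sqrt m}+\frac{\ell(1-m)}{m^2}U_N.$$

By (2.2), $\Phi(z_k)-\Phi(x_{k-1},y_k)\le-(1-\frac r2)\|u_k\|^2$. Insert this in (2.5) with $x=x_k$, sum over $k$, and use Cauchy–Schwarz:

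$$\Big(1-\frac r2-\frac{\ell^2(2-m)}{2m^2}\Big)U_N^2\le\varphi(x_0)+\frac{\ell d_0}{\sqrt m}U_N.$$

The bracket is positive by (3.1), so $(u_k)$ and $(d_k)$ are square summable. We conclude with (2.4) and $\|y_k-y^*(x_k)\|\le d_{k-1}+\frac\ell m\|u_k\|$. ∎

## 4 Convergence analysis for large step-sizes

In the original variables and indexing, let

$$\Delta=\varphi(x_0)-\inf\varphi+\mu\|y_0-y^*(x_0)\|^2.$$

**Theorem 4.1.** There are universal constants $c_0\in(0,\frac1{48}]$ and $C$ with the following property. Let Assumption 1 hold, and suppose that

$$\eta_y\le1/L_{yy},\qquad \ell\le c_0,\qquad r\le m-e^{-1/\sqrt m}.\tag{4.1}$$

Then, from any $(x_0,y_0)\in\mathcal X\times\mathbb R^n$, PD-RGA reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations. If also $m\le c_0$, then with $\theta=\frac{m-r}{m+r}$ and $\lambda=\eta_x/m$,

$$\sum_{k\ge2}\operatorname{dist}(0,\partial\varphi(x_k))^2\le\frac{C(m^2+\ell^2)}{m^4\theta^2}\,\frac{\Delta}{\eta_x},\tag{4.2}$$

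$$\sum_{k\ge1}\|\nabla\varphi_\lambda(x_k)\|^2\le\frac{C}{\theta^3}\,\frac{\Delta}{\eta_x}.\tag{4.3}$$

We begin with two reductions. If $m>c_0$, then $\ell<m$ and $r<m$, so Theorem 3.1 applies. We therefore assume $m\le c_0$ and prove (4.2) and (4.3). The constants $C,c$ below do not depend on the choice of $c_0\le\frac1{48}$.

We may also assume that **$\mathcal X$ is bounded**. Given $N$, intersect $\mathcal X$ with a closed ball whose interior contains $x_k$ and $\operatorname{prox}_{\lambda\varphi}(x_k)$ for all $k\le N$. Assumption 1 still holds and $\Delta$ does not increase. The iterates and the terms of both sums up to index $N$ are unchanged. So the bounded case implies the general one.

For bounded $\mathcal X$, the sequence $(y_k)$ is bounded by (2.3), and thus

$$V^2:=\sup_{k\ge1}\big(\|u_k\|^2+\|v_{k+1}\|^2\big)<\infty.$$

**Notation.** Set

$$\nu=\tfrac{m+r}2,\qquad\gamma=\tfrac{m-r}2=\theta\nu,\qquad q=1-\nu,\qquad E=\Delta/m.$$

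Note that $m/2\le\nu\le m$. The function $\Psi(x,y)=\Phi(x,y)+\frac\nu2(\|x\|^2+\|y\|^2)$ is $\gamma$-strongly convex in $x$. In $y$ it is $\gamma$-strongly concave and $q$-smooth. With $p_k=\nabla_y\Psi(z_k)$, the algorithm becomes

$$g_k:=x_{k-1}-qx_k\in\partial_x\Psi(z_k),\qquad p_k-s_{k+1}=y_{k+1}-qy_k,\tag{4.4}$$

where the subgradient is relative to $\mathcal X$. We measure the slack in the convexity inequalities between two iterates by

$$A(i,j)=\Psi(z_i)+\langle p_i,y_j-y_i\rangle-\Psi(z_j)-\langle g_j,x_i-x_j\rangle\qquad(i,j\ge1),$$

$$B(i,j)=h(y_j)-h(y_i)-\langle s_i,y_j-y_i\rangle\qquad(i,j\ge2).$$

Both vanish for $i=j$, and $B\ge0$. Comparing each of the two tangent planes with $\Psi(x_i,y_j)$ gives $A(i,j)\ge\frac\gamma2\|z_i-z_j\|^2$. The central quantity is

$$\Sigma_N:=\sum_{k=3}^N\big[(A+B)(k,k-1)+(A+B)(k-1,k)\big]\ \ge\ \gamma\sum_{k=3}^N\big(\|u_k\|^2+\|v_k\|^2\big).\tag{4.5}$$

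Finally, let $S(i,j)=A(i,j)+B(i+1,j)\ge0$, and put

$$a_j=F(z_j)+\tfrac12\|x_j-x_{j-1}\|^2,$$

$$b_i=\Phi(z_i)-h(y_{i+1})+\langle s_{i+1},y_{i+1}-y_i\rangle+\tfrac12\|y_{i+1}-y_i\|^2.$$

Substituting (4.4) and using the polarization identity gives, for $i\ge1$ and $j\ge2$,

$$S(i,j)=b_i-a_j+\tfrac q2\|y_j-y_i\|^2-\tfrac12\|y_j-y_{i+1}\|^2-\tfrac q2\|x_i-x_j\|^2+\tfrac12\|x_i-x_{j-1}\|^2.\tag{4.6}$$

**Lemma 4.2 (First iterates).** Each of $\|u_1\|^2$, $\|u_2\|^2$, $\|v_2\|^2$, $\|v_3\|^2$, $\|w_2\|^2$, $A(1,2)$, $b_1$ and $F(z_2)$ is at most $CE$.

The proof is in Appendix A.2.

### 4.1 Control of $\Sigma_N$

This subsection shows that $\Sigma_N$ is controlled by its end points.

**Proposition 4.3.** Fix $N\ge3$, let $\delta=F(z_2)-F(z_N)$, and put

$$R=\nu\max(\delta,0)+\big(\|u_2\|+\|w_2\|+\|u_N\|+\|w_N\|\big)V.$$

If $c_0$ is small enough, then $\Sigma_N\le CR$.

We will split $\Sigma_N$ into high and low frequencies. Lemma 4.4 controls the high ones and Lemma 4.5 the low ones.

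*In this subsection only*, we extend $x_k,y_k,g_k,p_k,s_k$ to $k\in\mathbb Z$ by freezing them. They take their value at $2$ for $k<2$, and their value at $N$ for $k>N$. The quantities $A,B,S,a,b$ are computed from the frozen sequences, and $A,B,S$ remain nonnegative. The symbols $u_k,v_k,w_k$ keep their original meaning. Relations (4.4) become

$$g_k=x_{k-1}-qx_k+e_k,\qquad p_k-s_{k+1}=y_{k+1}-qy_k+f_k,\tag{4.7}$$

where

$$e_k=\begin{cases}-u_2,&k\le2,\\0,&2<k\le N,\\-u_N,&k>N,\end{cases}\qquad f_k=\begin{cases}w_2,&k<2,\\0,&2\le k<N,\\w_N,&k\ge N.\end{cases}$$

The next lemma says that $\nabla_y\Psi$ commutes with averaging in $x$, up to the slack $A$. This is what allows a nonlinear coupling to be treated like a bilinear one.

**Lemma 4.4.** Let $(\alpha_i)_{i\in\mathbb Z}$ be nonnegative with sum $1$, and let $x_\alpha=\sum_i\alpha_ix_i$. For every $j$,

$$\Big\|\sum_i\alpha_ip_i-\nabla_y\Psi(x_\alpha,y_j)\Big\|^2\le2q\sum_i\alpha_iA(i,j).$$

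*Proof.* The frozen sequences take finitely many values, so all sums are finite convex combinations. Define

$$J(y)=\sum_i\alpha_i\big[\Psi(z_i)+\langle p_i,y-y_i\rangle\big]-\Psi(x_\alpha,y).$$

Concavity in $y$ and convexity in $x$ give $J(y)\ge\sum_i\alpha_i\Psi(x_i,y)-\Psi(x_\alpha,y)\ge0$ for all $y\in\mathbb R^n$. Since $J$ is $q$-smooth,

$$0\le J\big(y_j-\nabla J(y_j)/q\big)\le J(y_j)-\|\nabla J(y_j)\|^2/(2q).$$

Finally, $\Psi(x_\alpha,y_j)\ge\Psi(z_j)+\langle g_j,x_\alpha-x_j\rangle$ gives $J(y_j)\le\sum_i\alpha_iA(i,j)$. ∎

For a lag $t\in\mathbb Z$, define the finite sums

$$\mathsf A(t)=\sum_jA(j+t,j),\qquad\mathsf B(t)=\sum_jB(j+t,j),\qquad\mathsf M(t)=\mathsf A(t)+\mathsf B(t).$$

Then $\mathsf M(0)=0$ and $\mathsf M(1)+\mathsf M(-1)=\Sigma_N$.

**Lemma 4.5.** For every $t\in\mathbb Z$,

$$\mathsf M(t)\le8\Sigma_N+C(1+|t|)^3R+C\,\frac{t^2}{\gamma}\,\Sigma_N\,\mathbf 1_{\{|t|>1/\nu\}}.$$

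*Proof.* Let $\mathsf S(t)=\sum_jS(j+t,j)=\mathsf A(t)+\mathsf B(t+1)$, and consider the even function

$$Z(t)=\sum_j\big(\|y_{j+t}-y_j\|^2-\|x_{j+t}-x_j\|^2\big).$$

By (4.7), identity (4.6) holds for all $i,j\in\mathbb Z$ after adding $\langle f_i,y_j-y_i\rangle-\langle e_j,x_i-x_j\rangle$ to its right side. Also $\sum_j(b_{j+t}-b_j)=-t\delta$, because $b_j=F(z_2)$ for $j<2$ and $b_j=F(z_N)$ for $j\ge N$. With $\Lambda=\sum_j(b_j-a_j)$, we obtain

$$\mathsf S(t)=\Lambda-t\delta+\tfrac q2Z(t)-\tfrac12Z(t+1)+\epsilon(t),\qquad|\epsilon(t)|\le t^2R.\tag{4.8}$$

To bound $\epsilon(t)$, note that each of $u_2,u_N,w_2,w_N$ is paired with at most $|t|$ nonzero differences, each of norm at most $|t|V$.

For $t\ge1$, all terms in $\Lambda$ and $Z$ cancel in the combination

$$q\mathsf S(t)+\mathsf S(-1-t)-\mathsf S(t-1)-q\mathsf S(-t).$$

What remains is $2\nu t\delta$ and four error terms, so the combination is at most $5(t+1)^2R$. Put $\mathsf W(t)=\mathsf S(t)+\mathsf S(-1-t)$. Since $\mathsf S\ge0$, we get

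$$q\mathsf W(t)\le\mathsf W(t-1)+5(t+1)^2R,\qquad\mathsf W(0)=\mathsf B(1)+\mathsf A(-1)\le\Sigma_N.$$

For $0\le t\le1/\nu$ we have $q^{-t}\le4$, hence $\mathsf W(t)\le4\Sigma_N+20(t+1)^3R$.

For larger $t$, use (4.8) directly:

$$\mathsf W(t)=2\Lambda+\delta-\tfrac\nu2\big(Z(t)+Z(t+1)\big)+\epsilon(t)+\epsilon(-1-t).$$

By (4.5), $|Z(t)|\le t^2\Sigma_N/\gamma$. Subtracting the same identity at $t=0$ gives $\mathsf W(t)\le\Sigma_N+C(1+t)^2(\Sigma_N/\gamma+R)$ for all $t\ge0$.

The lemma follows, since $\mathsf M(t)\le\mathsf S(t)+\mathsf S(t-1)\le\mathsf W(|t|)+\mathsf W(|t|-1)$ for $t\ne0$. ∎

For sequences on $\mathbb Z$, let $(T\xi)_k=\xi_{k-1}$ and $D=\mathrm{Id}-T$. Norms and inner products of sequences are those of square summable sequences, and $\|\xi\|_1=\sum_k\|\xi_k\|$. We fix a low-pass kernel once and for all; it is constructed in Appendix A.3.

**Lemma 4.6.** There are $\omega\in(0,1]$ and an even $K:\mathbb Z\to\mathbb R$ such that

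$$\sum_tK(t)\mathrm e^{-\mathrm i\zeta t}=1\ \text{ for }|\zeta|\le\omega,\qquad\|DK\|_1\le10^{-4},\qquad|K(t)|\le C\mathrm e^{-c|t|^{2/3}}.$$

*Proof of Proposition 4.3.* Define the self-adjoint filter $P\xi=\xi-K*\xi$. Then $P^2\xi=\xi-K_2*\xi$ with $K_2=2K-K*K$. Put

$$\tilde u=PDx,\qquad\tilde v=PDy,\qquad\tilde p=PDp.$$

For a function $G$ on $\mathbb Z$, write $G''(t)=G(t+1)-2G(t)+G(t-1)$.

**Step 1: splitting.** Up to terms depending on $i$ alone or on $j$ alone, $(A+B)(i,j)$ equals $\langle p_i-s_i,y_j\rangle-\langle g_j,x_i\rangle$. Take a difference in each index and sum along $i=j+t$:

$$\mathsf M''(t)=\sum_j\Big[\langle(Dg)_j,(Dx)_{j+t}\rangle+\langle(Ds-Dp)_{j+t},(Dy)_j\rangle\Big].$$

We have $\mathsf M''(0)=\Sigma_N$. Summation by parts, justified by the decay of $K$, gives

$$\Sigma_N=\sum_tK_2''(t)\mathsf M(t)+\langle PDg,\tilde u\rangle+\langle PDs-\tilde p,\tilde v\rangle.\tag{4.9}$$

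**Step 2: the high frequencies.** By (4.7),

$$g=(T-q)x+e,\qquad s=Tp-(\mathrm{Id}-qT)y-Tf.$$

Since $\langle T\xi,\xi\rangle=\|\xi\|^2-\frac12\|D\xi\|^2$, we get

$$\langle PDg,\tilde u\rangle=\nu\|\tilde u\|^2-\tfrac12\|D\tilde u\|^2+\langle De,P\tilde u\rangle,$$

$$\langle PDs-\tilde p,\tilde v\rangle=-\langle D\tilde p,\tilde v\rangle-\nu\|\tilde v\|^2-\tfrac q2\|D\tilde v\|^2-\langle TDf,P\tilde v\rangle.$$

We bound the terms as follows.

- The sequences $De$ and $Df$ have at most two nonzero entries each, and all entries of $P\tilde u$ and $P\tilde v$ have norm at most $CV$. The terms containing $e$ and $f$ are thus at most $CR$.
- We have $|\langle D\tilde p,\tilde v\rangle|\le\|\tilde p\|\|D\tilde v\|\le\frac1{2q}\|\tilde p\|^2+\frac q2\|D\tilde v\|^2$.
- The Fourier transform of $\tilde u$ vanishes on $[-\omega,\omega]$. By Parseval, $\|D\tilde u\|^2\ge4\sin^2(\omega/2)\|\tilde u\|^2$.

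Hence (4.9) yields

$$\Sigma_N\le\sum_t|K_2''(t)|\mathsf M(t)+\frac{\|\tilde p\|^2}{2q}-\big(2\sin^2(\omega/2)-\nu\big)\|\tilde u\|^2+CR.\tag{4.10}$$

**Step 3: the bound on $\tilde p$.** Fix $k$ and write

$$\tilde p_k=p_k-p_{k-1}-\sum_i(DK)(k-i)\,p_i=\sum_i\alpha_i^+p_i-\sum_i\alpha_i^-p_i.$$

Here $\alpha^+$ is the unit mass at $k$ plus the negative part of $(DK)(k-\cdot)$, and $\alpha^-$ is the unit mass at $k-1$ plus its positive part. Since $DK$ has sum zero, both have total mass $\beta=1+\frac12\|DK\|_1\le\frac98$.

The points $x^\pm=\beta^{-1}\sum_i\alpha_i^\pm x_i$ satisfy $\beta(x^+-x^-)=\tilde u_k$. Apply Lemma 4.4 to $\alpha^\pm/\beta$, and use that $\nabla_y\Psi(\cdot,y_j)$ is $\ell$-Lipschitz. For every $j$,

$$\|\tilde p_k\|\le\ell\|\tilde u_k\|+\Big(2q\beta\sum_i\alpha_i^+A(i,j)\Big)^{1/2}+\Big(2q\beta\sum_i\alpha_i^-A(i,j)\Big)^{1/2}.$$

Take $j=k-\sigma$, where $\sigma=1$ if $\mathsf A(1)\le\mathsf A(-1)$ and $\sigma=0$ otherwise. One of the two unit masses then contributes zero. The other contributes $\min(\mathsf A(1),\mathsf A(-1))\le\Sigma_N/2$ after summing over $k$. With $I=\sum_t|(DK)(\sigma-t)|\mathsf A(t)$, Minkowski's inequality gives

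$$\|\tilde p\|\le\sqrt{q\beta\Sigma_N}+\ell\|\tilde u\|+\sqrt{8q\beta I}.$$

The inequality $(\xi_1+\xi_2+\xi_3)^2\le\frac43\xi_1^2+8\xi_2^2+8\xi_3^2$ now yields

$$\frac{\|\tilde p\|^2}{2q}\le\frac34\Sigma_N+6\ell^2\|\tilde u\|^2+36I.\tag{4.11}$$

**Step 4: absorption.** Choose $c_0$ so that $c_0+6c_0^2\le2\sin^2(\omega/2)$. The terms in $\tilde u$ in (4.10) and (4.11) then have a nonpositive sum, so

$$\tfrac14\Sigma_N\le\sum_t\Omega(t)\mathsf M(t)+CR,\qquad\Omega(t):=|K_2''(t)|+36|(DK)(\sigma-t)|.$$

We have $\|K_2''\|_1\le4\|DK\|_1+\|DK\|_1^2$, so $\sum_t\Omega(t)\le41\cdot10^{-4}<\frac1{64}$. Moreover $\Omega(t)\le C\mathrm e^{-c|t|^{2/3}}$. Apply Lemma 4.5, with $\nu\le m$ and $\gamma\ge\frac12\mathrm e^{-1/\sqrt m}$:

$$\tfrac14\Sigma_N\le\tfrac18\Sigma_N+CR+C\exp\big(m^{-1/2}-c\,m^{-2/3}\big)\Sigma_N.$$

For $c_0$ small enough, the last coefficient is at most $\frac1{16}$ for all $m\le c_0$. This proves the proposition. ∎

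### 4.2 Control of $V$

We return to the true iterates and let $N$ tend to infinity.

**Lemma 4.7.** The limit $\Sigma=\lim_N\Sigma_N$ satisfies $\Sigma\le CE/\theta$.

*Proof.* Since $V<\infty$, relations (2.6) and (2.7) show that $R$ is bounded uniformly in $N$. Thus $\Sigma<\infty$. By (4.5) and (2.6), the vectors $u_k,v_k,w_k$ tend to zero. Let $N\to\infty$ in Proposition 4.3, using (2.7) and Lemma 4.2:

$$\Sigma\le CE+C\sqrt E\,V.\tag{4.12}$$

It remains to bound $V$ independently of the size of $\mathcal X$. Let $H_k=\langle v_{k+1},v_k\rangle+\|u_k\|^2$. Up to terms depending on one index only, $S(i,j)$ equals $\langle y_{i+1}-qy_i,y_j\rangle-\langle x_{j-1}-qx_j,x_i\rangle$. Hence, for $k\ge2$,

$$\begin{aligned}&S(k+1,k+1)+S(k-1,k)-S(k+1,k)-S(k-1,k+1)\\&\qquad=\langle v_{k+2}+\nu v_{k+1}-qv_k,v_{k+1}\rangle+\langle qu_{k+1}-u_k,u_{k+1}+u_k\rangle\\&\qquad=H_{k+1}-H_k+\nu\langle v_{k+1}+v_k,v_{k+1}\rangle-\nu\langle u_{k+1}+u_k,u_{k+1}\rangle.\end{aligned}$$

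The left side is at most $B(k+2,k+1)+A(k-1,k)$. Summing, and using (4.5) and Lemma 4.2, gives $H_k\le C(E+\Sigma/\theta)$ for all $k\ge2$.

In the other direction, (2.6) gives

$$\langle v_{k+1},v_k\rangle\ge2\|v_{k+1}\|^2-\|v_k\|\|v_{k+1}\|-2\ell\|u_k\|\|v_{k+1}\|.$$

Thus $H_k\ge\frac34(\|u_k\|^2+\|v_{k+1}\|^2)-\frac12V^2$ for $k\ge2$. Taking the supremum, with Lemma 4.2 for $k=1$, yields $V^2\le C(E+\Sigma/\theta)$. Insert this in (4.12) and apply Young's inequality. ∎

### 4.3 Proof of Theorem 4.1

**Proof of (4.2).** By (4.5) and Lemmas 4.2 and 4.7,

$$\sum_{k\ge2}\big(\|u_k\|^2+\|v_k\|^2\big)\le\frac{CE}{\theta\gamma}\le\frac{C\Delta}{m^2\theta^2}.$$

By (2.4), (2.6) and (2.7),

$$\operatorname{dist}(0,\partial\varphi(x_k))\le\|u_k\|+\tfrac\ell m\big(\|v_k\|+\ell\|u_k\|\big).$$

Undoing the scaling gives (4.2), and with it the $\mathcal O(\varepsilon^{-2})$ statement.

**Proof of (4.3).** Strong concavity, convexity of $h$, and (2.2) give the two models

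$$F(x_i,y)\le b_i+\tfrac q2\|y-y_i\|^2-\tfrac12\|y-y_{i+1}\|^2\qquad(i\ge1),\tag{4.13}$$

$$F(x,y_k)\ge a_k+\tfrac{1-r}2\|x-x_k\|^2-\tfrac12\|x-x_{k-1}\|^2\qquad(k\ge2).\tag{4.14}$$

Set $b_0=\varphi(x_0)+\frac{\nu m}{2\gamma}d_0^2\le\Delta/\theta$. From $F(x_0,y)\le\varphi(x_0)-\frac m2\|y-y^*(x_0)\|^2$ we get $F(x_0,y)\le b_0-\frac\nu2\|y-y_1\|^2$.

Let $\mathbb E_k$ be the average over $i\in\{0,\dots,k\}$ with weight $q^k$ at $i=0$ and $\nu q^{k-i}$ at $i\ge1$. Put

$$\bar b_k=\mathbb E_kb_i,\qquad\bar x_k=\mathbb E_kx_i,\qquad Q_k=\mathbb E_k\|x_i-x_k\|^2.$$

Since $u_k\to0$ and $\mathcal X$ is bounded, $Q_k\to0$. The quadratic terms in (4.13) telescope, so

$$\mathbb E_kF(x_i,y)\le\bar b_k-\tfrac\nu2\|y-y_{k+1}\|^2\qquad\text{for all }y.\tag{4.15}$$

By weak convexity, this implies

$$0\le\varphi(\bar x_k)\le\bar b_k+\tfrac r2Q_k.\tag{4.16}$$

*First, we bound $\Pi_N:=\sum_{k=2}^N(\bar b_{k-1}-a_k)$.* Identity (4.6) at $(k,k)$ and at $(k-1,k)$ gives

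$$(1+q)(b_k-a_k)=qB(k+1,k)+A(k-1,k)+b_k-b_{k-1}+\tfrac q2\big(\|v_{k+1}\|^2-\|v_k\|^2\big).$$

The recursion $\bar b_k=q\bar b_{k-1}+\nu b_k$ gives

$$\bar b_{k-1}-b_k=\frac{\bar b_{k-1}-\bar b_k}{\nu},\qquad\frac{\bar b_k}\nu-\frac{b_k}{1+q}=\frac{q(\bar b_k+\bar b_{k-1})}{\nu(1+q)}.$$

Summing over $k$, we obtain

$$\Pi_N\le\Sigma+A(1,2)+\|v_{N+1}\|^2+\frac{q\,(\bar b_1+\bar b_0-\bar b_N-\bar b_{N-1})}{\nu(1+q)}.$$

Lemma 4.2 gives $\bar b_1\le C\Delta/\theta$, and (4.16) gives $\liminf\bar b_N\ge0$. By Lemma 4.7,

$$\limsup_N\Pi_N\le CE/\theta.\tag{4.17}$$

*Second, we bound $\sum_kQ_k$.* Apply (4.15) at index $k-1$ with $y=y_k$, and then (4.14). Since $Q_k=q\,\mathbb E_{k-1}\|x_i-x_k\|^2$ and $(1-r)/q\ge1+\gamma$,

$$\bar b_{k-1}-a_k\ge\tfrac{1+\gamma}2Q_k-\tfrac12Q_{k-1}.$$

With (4.17) and $Q_1\le\|u_1\|^2$, this gives $\sum_{k\ge1}Q_k\le CE/(\theta\gamma)$.

*Third, we compare $\bar b_k$ with $\pi_k:=\varphi_{1/\nu}(x_k)\ge0$.* Use $\varphi(x)\ge q\varphi(x)+\nu F(x,y_k)$, then (4.14) and $1-r\ge q$. Minimizing over $x$ gives $\pi_{k-1}\ge q\pi_k+\nu a_k$, that is,

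$$a_k-\pi_{k-1}\le\tfrac q\nu(\pi_{k-1}-\pi_k).$$

Also $\pi_1\le\varphi(x_0)+\frac\nu2\|u_1\|^2\le C\Delta$. Therefore $\sum_{k=1}^{N-1}(\bar b_k-\pi_k)\le\Pi_N+CE$.

To conclude, let $\hat x_k$ minimize $\varphi+\frac m2\|\cdot-x_k\|^2$. Since $\|\bar x_k-x_k\|^2\le Q_k$, relation (4.16) gives

$$\pi_k+\tfrac\gamma2\|\hat x_k-x_k\|^2\le\varphi(\hat x_k)+\tfrac m2\|\hat x_k-x_k\|^2\le\varphi(\bar x_k)+\tfrac m2Q_k\le\bar b_k+\nu Q_k.$$

The three bounds above now yield $\gamma\sum_{k\ge1}\|\hat x_k-x_k\|^2\le CE/\theta^2$. Thus

$$\sum_{k\ge1}\|\nabla\varphi_{1/m}(x_k)\|^2=m^2\sum_{k\ge1}\|\hat x_k-x_k\|^2\le C\Delta/\theta^3,$$

which is (4.3) after undoing the scaling. ∎

## 5 On the step-size

We now show that the restrictions above come from the algorithm itself.

**Proposition 5.1.** The pair $(\eta_x,\eta_y)$ is not admissible in either of the following cases:

1. $\ell^2\ge2(2-m)$;
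2. $r>m$ and $\ell^2(2-m)>m^2(2-r)$.

In both cases there is a problem on $\mathbb R\times\mathbb R$, with $h=0$ and $\nabla\Phi$ Lipschitz, and a trajectory along which $|\varphi'(x_k)|$ is a positive constant.

*Proof.* In the normalized variables, a sequence is a trajectory if $\partial_x\Phi(z_k)=-u_k$ and $\partial_y\Phi(z_k)=v_{k+1}$ for all $k\ge1$.

*Case 1.* Let $\beta=\sqrt{2(2-m)}\le\ell$ and $\Phi(x,y)=\beta xy-\frac m2y^2$. Then $x_k=(-1)^k$, $y_k=-2x_k/\beta$ is a trajectory. Here $\varphi(x)=\beta^2x^2/(2m)$, so $|\varphi'(x_k)|=\beta^2/m$.

*Case 2.* Choose $0<\beta<\min(\ell,m)$ with $\beta^2(2-m)>m^2(2-r)$. Set $a=1-\beta^2/m^2>0$ and $b=r-\beta^2/m$. The choice of $\beta$ means that $b>2a$.

Let $\varphi'$ be the continuous $1$-periodic function that rises linearly from $-a$ to $a$ on $[0,1-2a/b]$ and has slope $-b$ on $[1-2a/b,1]$. It has mean zero, so a primitive $\varphi$ is bounded. Define

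$$\Phi(x,y)=\varphi(x)-\tfrac m2\big(y-\tfrac\beta mx\big)^2.$$

Its weak convexity modulus is $b+\beta^2/m=r$, and its cross constant is $\beta\le\ell$. For $x_k=k$ and $y_k=\frac\beta m(k-\frac1m)$, we have

$$\partial_x\Phi(z_k)=-a-\beta^2/m^2=-1,\qquad\partial_y\Phi(z_k)=\beta/m.$$

So this is a trajectory, and $\varphi'(x_k)=-a$ for all $k$. ∎

For $\ell\le c_0$, Theorems 3.1 and 4.1 and Proposition 5.1 therefore decide admissibility everywhere, except possibly on the curve $\ell^2(2-m)=m^2(2-r)$ and in the strip $m-\mathrm e^{-1/\sqrt m}<r\le m$.

**Corollary 5.2.** Suppose that $0<\rho\le L^2/\mu$, and let $\mathcal K=\rho\kappa_y+L\sqrt{\rho/\mu}$.

1. Choose the step-sizes so that $m=c_0\min(1/\kappa_y,\sqrt{\rho\mu}/L)$ and $r=m/2$. They are admissible, $\eta_x\ge c_0/(2\mathcal K)$, and
$$\min_{1\le k\le N}\|\nabla\varphi_{1/(2\rho)}(x_k)\|^2\le C\mathcal K\Delta/N.$$
2. Every admissible pair satisfies $r\le m$, $\ell<2$ and $\eta_x\le3/\mathcal K$.
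3. Let $\varepsilon^2\le\rho\Delta/4$. For every admissible pair, there is a problem with initial gap $\Delta$ on which $\|\nabla\varphi_{1/(2\rho)}(x_k)\|>\varepsilon$ for all $k\le\mathcal K\Delta/(24\varepsilon^2)$.

*Proof.* We work in the original variables, where $\ell^2=\chi rm$.

(1) We have $\ell\le c_0$, $m\le c_0$ and $m\le1/\kappa_y$. Also $\mathrm e^{-1/\sqrt m}\le24m^2\le m/2$. So Theorem 4.1 applies with $\theta=1/3$, $\lambda=1/(2\rho)$ and $\eta_x=m/(2\rho)\ge c_0/(2\mathcal K)$.

(2) If $r>m$, then $\ell^2\ge rm>m^2$, and Case 2 of Proposition 5.1 applies. Hence $r\le m$. Case 1 gives $\ell<2$. Therefore $\mathcal K\eta_x=r\kappa_y+\ell\sqrt{r/m}\le3$.

(3) Take $\Phi(x,y)=2\varepsilon|x|-\frac\mu2y^2$, $h=0$ and $(x_0,y_0)=(\Delta/(2\varepsilon),0)$. Each iteration moves $x$ by at most $2\varepsilon\eta_x$. For $k\le\Delta/(8\eta_x\varepsilon^2)$ we thus have $x_k\ge\Delta/(4\varepsilon)\ge\varepsilon/\rho$. At such points the envelope has derivative $2\varepsilon$. Conclude with (2). ∎

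**Block-wise constants.** Table 1 compares the rules when $\chi\ge1$.

| Result | Coupling | Condition | Order of the best $1/\eta_x$ |
|---|---|---|---|
| [1, Thm. 4.1] | smooth | $\ell^2<m^2/(2\sqrt2+2m)$ | $\rho\kappa_y\chi$ |
| [2], no relaxation | $g(x)+\langle Ax,y\rangle$ | [2, Eq. (6)] | $\rho\chi$ |
| Theorem 4.1 | Assumption 1 | $\ell\le c_0$, $r\le m-\mathrm e^{-1/\sqrt m}$ | $\rho(\kappa_y+\sqrt\chi)$ |
| Necessary | smooth | $\ell<2$, $r\le m$ | $\rho(\kappa_y+\sqrt\chi)$ |

*Table 1: Step-size rules. The setting of [2] corresponds to $\kappa_y=1$.*

**Joint constant.** Suppose that $\rho=L=L_{yy}$ and $\eta_y=1/L$. Then $m=1/\kappa_y$ and $r=\ell^2=\eta_x/\eta_y$. Rule (1.2) requires $\eta_x/\eta_y<1/(2\sqrt2\kappa_y^2+2\kappa_y)$. For $\kappa_y\ge c_0^{-2}$, our results show that every ratio up to $1/\kappa_y-\mathrm e^{-\sqrt{\kappa_y}}$ is admissible, and that no ratio above $1/\kappa_y$ is.

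## 6 Conclusions and perspectives

When $L^2\ge\rho\mu$, two quantities limit the step-sizes of PD-RGA: the ratio $\rho\eta_x/(\mu\eta_y)$ and the product $\eta_x\eta_yL^2$. We located the threshold of the first up to an exponentially small margin, and that of the second up to a universal constant. As a result, the method has a square-root dependence on $L^2/(\rho\mu)$ without extrapolation or restarts.

We do not know whether the margin $\mathrm e^{-1/\sqrt m}$ can be removed, nor the best value of $c_0$. Lemma 4.4 uses weak convexity for all $y\in\mathbb R^n$, as assumed in [1]. Our proof does not cover couplings that are weakly convex only for $y\in\operatorname{dom}h$.

## A Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 2.2

Let $\varrho$ be the right side of (2.4). By (2.1) and (2.2),

$$\varphi(x)-\varphi(x_k)\ge\Phi(x,y^*(x_k))-\Phi(x_k,y^*(x_k))\ge-\varrho\|x-x_k\|-\tfrac r2\|x-x_k\|^2.$$

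So $x_k$ minimizes the sum of the convex functions $\varphi+\frac r2\|\cdot-x_k\|^2$ and $\varrho\|\cdot-x_k\|$. The subdifferential sum rule gives (2.4).

For (2.5), relation (2.1) gives

$$F(x,y)\le F(x_{k-1},y)+\Phi(x,y_k)-\Phi(x_{k-1},y_k)+\ell\|x-x_{k-1}\|\|y-y_k\|.$$

With $t=\|y-y^*(x_{k-1})\|$, we have $F(x_{k-1},y)\le\varphi(x_{k-1})-\frac m2t^2$ and $\|y-y_k\|\le t+d_{k-1}$. Maximizing over $t$ gives (2.5).

Since $w_k-v_{k+1}=s_{k+1}-s_k$, monotonicity of $\partial h$ gives the first part of (2.6). Next,

$$w_k=v_k+\nabla_y\Phi(z_k)-\nabla_y\Phi(z_{k-1}).$$

The map $y\mapsto\frac12y+\nabla_y\Phi(x,y)$ is $\frac12$-Lipschitz, because $\Phi(x,\cdot)$ is concave and $1$-smooth. This gives the second part.

Finally, $w_k$ is a supergradient at $y_k$ of the $m$-strongly concave function $F(x_k,\cdot)$, whose maximum is $\varphi(x_k)\ge0$. This gives (2.7). ∎

### A.2 Proof of Lemma 4.2

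We have $\varphi(x_0)\le mE$ and $d_0^2\le E$. By (2.2) and weak convexity,

$$\Phi(x_0+mu_1,y_1)-\Phi(x_0,y_1)\le-m(1-r)\|u_1\|^2.$$

Apply (2.5) with $k=1$ and $x=x_0+mu_1$, and divide by $m$:

$$(1-r-\ell^2/2)\|u_1\|^2\le E+\ell d_0\|u_1\|.$$

Hence $\|u_1\|^2\le CE$. The Lipschitz properties of the ascent map give $\|v_2\|\le2d_0+\ell\|u_1\|$.

Add (2.2) for $(k,x)=(1,x_2)$ and for $(k,x)=(2,x_1)$, and use (2.1). This gives $(1-r)\|u_2\|\le\|u_1\|+\ell\|v_2\|$. By (2.6), $\|v_3\|\le\|w_2\|\le\|v_2\|+\ell\|u_2\|$.

Since $\|p_2-p_1\|\le\|v_2\|+\ell\|u_2\|$, we get

$$A(1,2)\le A(1,2)+A(2,1)=\langle u_1-qu_2,u_2\rangle-\langle p_2-p_1,v_2\rangle\le CE.$$

Finally, $b_1\le F(x_1,y_2)$ by $1$-smoothness in $y$, and $F(z_2)\le F(x_1,y_2)$ by the definition of $x_2$. Since $\Phi(z_1)\le\Phi(x_0,y_1)$, relation (2.1) gives $F(x_1,y_2)\le\varphi(x_0)+\ell\|u_1\|\|v_2\|\le CE$. ∎

### A.3 Proof of Lemma 4.6

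We use an infinite product as in [14]. Let $\tau_j=\frac13j^{-3/2}$, so that $\sum_{j\ge1}\tau_j<1$, and define

$$\psi(s)=\frac{\sin2s}{\pi s}\prod_{j\ge1}\frac{\sin(\tau_js)}{\tau_js}.$$

Every factor of the product has modulus at most $1$, and those with $j\le(|s|/6)^{2/3}$ have modulus at most $\frac12$. Hence $|\psi(s)|\le C\mathrm e^{-c|s|^{2/3}}$.

The transform $\hat\psi(\zeta)=\int\psi(s)\mathrm e^{-\mathrm i\zeta s}\,ds$ is the indicator of $[-2,2]$ convolved with a probability measure supported in $[-1,1]$. It equals $1$ on $[-1,1]$ and vanishes outside $[-3,3]$. It is smooth by the decay of $\psi$, so $\psi$ is a Schwartz function.

Set $K(t)=\omega\psi(\omega t)$ with $0<\omega\le1$. Poisson summation gives the first property. Moreover $\|DK\|_1\le\omega\int|\psi'|$, which is at most $10^{-4}$ for a small universal $\omega$. ∎
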